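# A Short Proof of Jacobian Consistency for a Smoothing Function of the Weighted Second-Order Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chi, Yang, and Cui showed that a smoothing function for the weighted second-order cone complementarity problem is Jacobian consistent. They also stated a threshold on the smoothing parameter that is meant to guarantee a prescribed distance to the Clarke subdifferential. We give a short, self-contained proof of the consistency, with one error bound that holds at every point. It rests on a matrix inequality and a symmetric perturbation along an idempotent. The threshold statement is false as printed. We prove it with a corrected hypothesis on its constant, and we determine exactly the points at which the printed version holds.

## 1. Introduction

Let $\mathcal K=\{(a_0;a_1)\in\mathbb R\times\mathbb R^{n-1}: a_0\ge\|a_1\|\}$ be the second-order cone (SOC), with Jordan product $\circ$ and unit $e$. Fix a weight $w\in\mathcal K$ and a continuously differentiable map $F:\mathbb R^{2n+m}\to\mathbb R^{n+m}$. The weighted SOC complementarity problem asks for $z=(x,s,y)$ with

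$$x\in\mathcal K,\qquad s\in\mathcal K,\qquad x\circ s=w,\qquad F(x,s,y)=0. \tag{1}$$

We work with a single cone and treat products of cones in Remark 2.

Weighted complementarity problems go back to Potra [1]. Jacobian consistency, due to Chen, Qi, and Sun [2], is used to obtain fast local convergence of smoothing Newton methods. For unweighted SOC problems, it was established by Hayashi, Yamashita, and Fukushima [3] for the natural residual, by Ogasawara and Narushima [4] for the Fischer–Burmeister function, and by Chi, Wan, and Hao [5] for a one-parameter family of functions.

For problem (1), Liu, Chi, Yang, and Cui [6] studied

$$\varphi_\mu(x,s)=x+s-\sqrt{x^2+s^2+x\circ s+w+\mu^2e},\qquad \Phi_\mu(z)=\begin{pmatrix}F(z)\\ \varphi_\mu(x,s)\end{pmatrix}, \tag{2}$$

with $\Phi:=\Phi_0$. Their Theorem 1 asserts that (i) $\Phi_\mu$ is Jacobian consistent, and (ii) the distance from $\Phi_\mu'(z)$ to $\partial\Phi(z)$ is less than $\tau$ when $0<|\mu|\le\bar\mu$, for an explicit $\bar\mu$. Their proof splits the inverse of an arrow matrix into a singular and a regular part, derives a list of coordinate identities on the boundary of the cone, and computes limits of Jacobians case by case. For the estimate, it refers to two proofs in [4].

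We replace all of this by three short lemmas, none of which distinguishes interior points, boundary points, and the origin. As in [6], which builds on [4], we obtain the limit of the smoothed Jacobians as the midpoint of two elements of the B-subdifferential. The simplification comes from the direction of approach. In [6], $s$ is moved along $\pm e$. We move it along $\pm c$, where $c$ is the idempotent belonging to the zero spectral values of the square root. The square root then has the same value at both perturbed points, so the singular terms cancel on averaging and never have to be computed. We are not aware of an earlier proof of Jacobian consistency along these lines.

Our matrix inequality is a crude relative of one due to Fukushima, Luo, and Tseng [7, Proposition 3.4]. It also yields Lipschitz continuity, which for the Fischer–Burmeister function is known from [8, 9]. Beyond the spectral factorization, we use no result from the works cited above.

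One qualification is necessary: assertion (ii) of [6] is false as printed (Example 1), because the hypothesis on its constant $\rho$ has the wrong scaling. We prove (i) in full. We prove (ii) with the same formula for $\bar\mu$ and a rescaled hypothesis on $\rho$. This implies the printed assertion at every point where that assertion is true (Proposition 1).

Section 2 collects standard facts, Section 3 studies the smoothing function, Section 4 proves the theorem, and Section 5 concludes.

Vector norms are Euclidean, and matrix norms and distances are those of the induced operator norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. Our Jacobians of $\varphi_\mu$ are the transposes of the matrices displayed in [6], which does not affect norms.

## 2. Preliminaries

The following facts are standard; see [7, 10]. The Jordan product is $a\circ b=L(a)b$, where

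$$L(a)=\begin{pmatrix}a_0&a_1^T\\ a_1&a_0I\end{pmatrix},$$

and $e=(1;0)$. Write $a_1=\|a_1\|\bar a_1$ with $\|\bar a_1\|=1$. The spectral factorization of $a$ is

$$a=\lambda_1u_1+\lambda_2u_2,\qquad \lambda_i=\lambda_i(a)=a_0+(-1)^i\|a_1\|,\qquad u_i=\tfrac12\bigl(1;(-1)^i\bar a_1\bigr).$$

We have $a\in\mathcal K$ if and only if $\lambda_1\ge0$, and $a\in\operatorname{int}\mathcal K$ if and only if $\lambda_1>0$. For a real function $f$, put $f(a)=f(\lambda_1)u_1+f(\lambda_2)u_2$. Then $f(a)\circ g(a)=(fg)(a)$. In particular, all squares lie in $\mathcal K$, and each $a\in\mathcal K$ has a unique square root $\sqrt a$ in $\mathcal K$.

Complete $\sqrt2u_1,\sqrt2u_2$ to an orthonormal basis of $\mathbb R^n$, which we call an *eigenbasis* of $a$. In this basis, for every $f$,

$$L(f(a))=\operatorname{diag}\Bigl(f(\lambda_1),\ f(\lambda_2),\ \tfrac{f(\lambda_1)+f(\lambda_2)}2,\ \dots,\ \tfrac{f(\lambda_1)+f(\lambda_2)}2\Bigr). \tag{3}$$

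(For $n=1$, read $\lambda_1=\lambda_2=a$ and $L(f(a))=f(a)$.) Thus $L(a)$ is positive semidefinite on $\mathcal K$ and positive definite on $\operatorname{int}\mathcal K$. Comparing $(\lambda_1+\lambda_2)^2/4$ with $(\lambda_1^2+\lambda_2^2)/2$ in (3) gives

$$L(a)^2\preceq L(a^2)\quad(a\in\mathbb R^n),\qquad L(a^2)\preceq2L(a)^2\quad(a\in\mathcal K). \tag{4}$$

The map $a\mapsto a^2$ has Jacobian $2L(a)$. By the inverse function theorem, $a\mapsto\sqrt a$ is therefore continuously differentiable on $\operatorname{int}\mathcal K$, with Jacobian $\frac12L(\sqrt a)^{-1}$.

For a locally Lipschitz map $G$, the B-subdifferential $\partial_BG(z)$ is the set of limits of $G'(z^k)$ along sequences $z^k\to z$ of points of differentiability. The Clarke subdifferential is $\partial G(z)=\operatorname{conv}\partial_BG(z)$.

**Definition 1** (see [2]). Let $G$ be locally Lipschitz, and let $G_\mu$, $\mu>0$, be continuously differentiable maps converging pointwise to $G$ as $\mu\to0$. The family is *Jacobian consistent* if $\operatorname{dist}(G_\mu'(z),\partial G(z))\to0$ as $\mu\to0$, for every $z$.

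## 3. Smoothing Function

Define the following functions of $(x,s)$:

$$v=x^2+s^2+x\circ s+w,\qquad p=x+\tfrac s2,\qquad q=s+\tfrac x2,\qquad A=\begin{bmatrix}L(p)&L(q)\end{bmatrix}.$$

The matrix $A$ is linear in $(x,s)$, and $v'=2A$. Completing squares, as in [6], gives

$$v=p^2+\tfrac34s^2+w=q^2+\tfrac34x^2+w\in\mathcal K. \tag{5}$$

Put $\omega^\mu=\sqrt{v+\mu^2e}$ and $\omega=\sqrt v$, so that $\varphi_\mu=x+s-\omega^\mu$. The spectral factorization of $v$ shows that $\omega^\mu\to\omega$ pointwise as $\mu\to0$. By the chain rule, $\omega^\mu$ is continuously differentiable, with

$$(\omega^\mu)'=L(\omega^\mu)^{-1}A, \tag{6}$$

wherever $v+\mu^2e\in\operatorname{int}\mathcal K$. For $\mu\ne0$, this is everywhere.

**Lemma 1.** *For all $(x,s)$, all $\mu\in\mathbb R$, and all $h\in\mathbb R^n$,*

$$\|A^Th\|\le2\|L(\omega^\mu)h\|. \tag{7}$$

*Consequently, the Jacobian (6) has norm at most $2$, and $\omega$ is Lipschitz continuous.*

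*Proof.* By (5), $(\omega^\mu)^2-p^2\in\mathcal K$. Hence (4) gives

$$L(p)^2\preceq L(p^2)\preceq L\bigl((\omega^\mu)^2\bigr)\preceq2L(\omega^\mu)^2.$$

The same holds for $q$. Adding the two, we get $AA^T\preceq4L(\omega^\mu)^2$, which is (7). Replacing $h$ by $L(\omega^\mu)^{-1}h$ bounds the norm of (6) by $2$. So $\omega^\mu$ is $2$-Lipschitz for $\mu\neq0$, and so is its pointwise limit $\omega$. $\square$

From now on, $(x,s)$ is fixed, and functions written without arguments are evaluated there. Let $J$ be the Moore–Penrose inverse of $L(\omega)$, obtained by inverting the nonzero entries of its diagonal form (3). This is the matrix called $J$ in [6]. Set

$$\sigma=\begin{cases}\sqrt{\lambda_1(v)},& v\in\operatorname{int}\mathcal K,\\[2pt] \tfrac12\sqrt{2v_0},& v\in\operatorname{bd}\mathcal K\setminus\{0\},\\[2pt] 1,& v=0.\end{cases} \tag{8}$$

In the second case, $\lambda_1(v)=0$ and $\lambda_2(v)=2v_0$. Hence, by (3), *every nonzero eigenvalue of $L(\omega)$ is at least $\sigma>0$.* The next two lemmas use nothing else about $\sigma$.

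**Lemma 2.** *Let $d=f(\omega)$, where $f:[0,\infty)\to[0,\delta]$ and $f(0)>0$. Then $\omega+d\in\operatorname{int}\mathcal K$ and*

$$\|JA-L(\omega+d)^{-1}A\|\le\frac{\delta}{\sigma+\delta}\,\|JA\|.$$

*Proof.* The first claim holds because $\lambda+f(\lambda)>0$ for $\lambda\ge0$. In an eigenbasis of $\omega$, (3) gives $L(\omega)=\operatorname{diag}(\alpha_k)$ and $L(d)=\operatorname{diag}(\delta_k)$ with $0\le\delta_k\le\delta$. Take the rows of all matrices with respect to this basis.

If $\alpha_k=0$, then row $k$ of $A$ vanishes, by (7) with $\mu=0$. Otherwise, row $k$ of $JA-L(\omega+d)^{-1}A$ is row $k$ of $JA$ multiplied by

$$1-\frac{\alpha_k}{\alpha_k+\delta_k}=\frac{\delta_k}{\alpha_k+\delta_k}\in\Bigl[0,\frac{\delta}{\sigma+\delta}\Bigr].$$

So the difference equals $DJA$ for a diagonal matrix $D$ with $\|D\|\le\delta/(\sigma+\delta)$. $\square$

## 4. Jacobian Consistency

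We apply Lemma 2 twice: first to place $JA$ in the Clarke subdifferential, and then to compare it with the smoothed Jacobian.

**Lemma 3.** *We have $JA\in\partial\omega(x,s)$ and $\|JA\|\le2$.*

*Proof.* Let $c=\chi(\omega)$, where $\chi(0)=1$ and $\chi(\lambda)=0$ for $\lambda\ne0$. Then $c^2=c$ and $\omega\circ c=0$. By (7) with $\mu=0$, we have $A^Tc=0$, and in particular $q\circ c=0$. Therefore, for $t>0$,

$$v(x,s\pm tc)=v\pm2t\,q\circ c+t^2c=(\omega+tc)^2.$$

Since $\omega+tc\in\operatorname{int}\mathcal K$, formula (6) with $\mu=0$ applies at both points $(x,s\pm tc)$. The Jacobians of $\omega$ there are

$$V_t^\pm=L(\omega+tc)^{-1}A(x,s\pm tc).$$

By the linearity of $A$ and Lemma 2 with $f=t\chi$ and $\delta=t$,

$$\tfrac12(V_t^++V_t^-)=L(\omega+tc)^{-1}A\longrightarrow JA\qquad(t\downarrow0).$$

By Lemma 1, $\|V_t^\pm\|\le2$. So, along some sequence $t\downarrow0$, both $V_t^+$ and $V_t^-$ converge. Their limits lie in $\partial_B\omega(x,s)$, have norm at most $2$, and have midpoint $JA$. $\square$

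**Theorem 1.** *Let $w\in\mathcal K$, let $F$ be continuously differentiable, and let $z=(x,s,y)\in\mathbb R^{2n+m}$.*

*(i) For every $\mu\ne0$,*

$$\operatorname{dist}\bigl(\Phi_\mu'(z),\partial\Phi(z)\bigr)\le\frac{|\mu|}{\sigma+|\mu|}\,\|JA\|\le\frac{2|\mu|}{\sigma+|\mu|}. \tag{9}$$

*In particular, $\Phi_\mu$ is Jacobian consistent.*

*(ii) Let $\tau>0$, and let $\rho$ satisfy*

$$\rho\ge\sigma\|JA\|, \tag{10}$$

*which holds, for example, whenever $\rho\ge\|A\|$. Define*

$$\bar\mu=\begin{cases}\dfrac{\lambda_1(v)\,\tau}{\sqrt{\rho^2-\lambda_1(v)\tau^2}},& v\in\operatorname{int}\mathcal K\text{ and }\tau<\rho/\sqrt{\lambda_1(v)},\\[12pt] \dfrac{v_0\,\tau}{\sqrt{2\rho\,(2\rho-\tau\sqrt{2v_0})}},& v\in\operatorname{bd}\mathcal K\setminus\{0\}\text{ and }\tau<2\rho/\sqrt{2v_0},\\[12pt] +\infty,&\text{otherwise.}\end{cases} \tag{11}$$

*Then $\operatorname{dist}(\Phi_\mu'(z),\partial\Phi(z))<\tau$ for every real $\mu$ with $0<|\mu|\le\bar\mu$.*

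*Proof.* (i) By Section 3, $\Phi$ is locally Lipschitz, and the maps $\Phi_\mu$, $\mu\ne0$, are continuously differentiable and converge pointwise to $\Phi$. The terms $F$ and $x+s$ in (2) are continuously differentiable and do not depend on $\mu$. They contribute the same matrix to $\Phi_\mu'(z)$ and to every element of $\partial\Phi(z)$, so

$$\operatorname{dist}\bigl(\Phi_\mu'(z),\partial\Phi(z)\bigr)=\operatorname{dist}\bigl(L(\omega^\mu)^{-1}A,\ \partial\omega(x,s)\bigr). \tag{12}$$

Now $\omega^\mu=\omega+f(\omega)$, where $f(\lambda)=\sqrt{\lambda^2+\mu^2}-\lambda\in(0,|\mu|]$ for $\lambda\geq0$. Lemma 3 and Lemma 2, with $\delta=|\mu|$, give (9).

(ii) Since $\|J\|\le1/\sigma$, the condition $\rho\ge\|A\|$ implies (10). If $JA=0$, which includes the case $v=0$, the distance is zero by (9). Otherwise $\rho>0$, and we put $\theta=\sigma\tau/\rho$. By (10), $\|JA\|\le\tau/\theta$, so by (9) it suffices to have

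$$\frac{|\mu|}{\sigma+|\mu|}<\theta.$$

This always holds if $\theta\ge1$. If $\theta<1$, it is equivalent to $|\mu|<\sigma\theta/(1-\theta)$. In that case, one of the first two lines of (11) applies. By (8), these lines equal

$$\frac{\sigma\theta}{\sqrt{1-\theta^2}}\qquad\text{and}\qquad\frac{\sigma\theta}{\sqrt{1-\theta}},$$

respectively, and both are smaller than $\sigma\theta/(1-\theta)$. $\square$

The proof is now complete, and it remains to compare the statement with that of [6]. The threshold (11) is formula (96) of [6]. In place of (10), formula (95) of [6] assumes

$$\rho\ge\left\|\begin{pmatrix}L(x+\frac s2)J\\ L(s+\frac x2)J\end{pmatrix}\right\|=\|JA\|. \tag{13}$$

Deleting the two factors $J$ in (13) gives the valid hypothesis $\rho\ge\|A\|$. With them, the assertion fails.

**Example 1.** Take $w=0$, $x=3e$, and $s=0$. Then $\lambda_1(v)=9$ and $JA=[\,I\ \ \frac12I\,]$, so (13) permits $\rho=\sqrt5/2$. For $\tau=1/3$, formula (11) gives $\bar\mu=6$. Now take $\mu=4$, so that $\omega^\mu=5e$. Since $\partial\omega(x,s)=\{JA\}$, the distance (12) equals

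$$\Bigl(1-\frac35\Bigr)\frac{\sqrt5}2=\frac1{\sqrt5}>\tau.$$

**Proposition 1.** *At a given point $z$, the conclusion of Theorem 1(ii) holds for all $\tau>0$ and all $\rho$ satisfying (13) if and only if $\sigma\le1$ or $(x,s)=(0,0)$.*

*Proof.* If $\sigma\le1$ or $(x,s)=(0,0)$, then (13) implies (10).

Suppose instead that $\sigma>1$ and $(x,s)\ne(0,0)$, so that $A\ne0$. Differentiating $\omega^2=v$ wherever $\omega$ is differentiable, and then taking limits and convex combinations, gives $L(\omega)V=A$ for all $V\in\partial\omega(x,s)$. In particular, $L(\omega)JA=A$ by Lemma 3, so $JA\ne0$. Since $JL(\omega)$ is an orthogonal projection, every such $V$ satisfies

$$\|V\|\ge\|JL(\omega)V\|=\|JA\|.$$

Choose $\rho=\|JA\|$ and $\tau=\rho/\sigma<\rho$. Then $\bar\mu=+\infty$. But $L(\omega^\mu)^{-1}A\to0$ as $\mu\to\infty$, so the distance (12) exceeds $\tau$ for large $\mu$. $\square$

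**Remark 1.** Let $|\gamma|<1$, and replace $x\circ s$ in (2) by $2\gamma\,x\circ s$. Put $p=x+\gamma s$ and $q=s+\gamma x$. Then (5) holds with $1-\gamma^2$ in place of $\frac34$, and the proofs of Lemmas 1–3 and Theorem 1 are unchanged. The choice $\gamma=0$, $w=0$ gives the smoothed Fischer–Burmeister function.

**Remark 2.** For a product of second-order cones, perform all operations blockwise, and let $\sigma$ be the least of the numbers (8) over the blocks. Lemmas 1–3 and Theorem 1(i) hold with the same proofs. After its columns are reordered, $JA-L(\omega^\mu)^{-1}A$ is block diagonal, so its norm is the largest of the norms of its blocks. Hence Theorem 1(ii) holds with (10) imposed on each block and with $\bar\mu$ the least of the blockwise thresholds (11).

## 5. Conclusions

The Jacobian consistency of $\Phi_\mu$ follows from inequality (7), a comparison of diagonal matrices, and one symmetric perturbation. The same argument gives the error bound (9) at every point. From it we recover the parameter threshold of [6] under the corrected hypothesis (10). The hypothesis printed in [6] suffices exactly when $\sigma\le1$ or $(x,s)=(0,0)$.
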